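\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^*}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\sbar}{\bar{\sigma}}
\newcommand{\nL}[1]{\|#1\|_{L^2}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ROOT}{\textsf{ROOT-SGD}}
\newcommand{\Move}{\textsf{Move}}
\newcommand{\nany}{n_{\mathrm{any}}}
\newcommand{\nonl}{n_{\mathrm{online}}}

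\title{Tapered \ROOT: Accelerated Stochastic Optimization\\ with the Exact Second-Order Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the first two terms, with their constants, of the dimension-free minimax gradient risk in smooth and strongly convex stochastic optimization. Let $\kappa$ be the condition number, $\sigma_*^2$ the gradient variance at the minimizer, and $\rho$ the mean-square Lipschitz constant of the noise divided by the strong convexity parameter. We construct a single-pass algorithm whose expected squared gradient norm after $n$ samples is at most
\[
\frac{\sigma_*^2}{n}\Big\{1+\frac{2\rho}{\sqrt n}+O\Big(\frac{(\sqrt\kappa+\rho^2)\log n}{n}\Big)\Big\}.
\]
Compared with the \ROOT{} bound of Li, Mou, Wainwright and Jordan, this needs neither a Lipschitz Hessian nor fourth moments, replaces $\kappa$ by $\sqrt\kappa$, and replaces a factor $C\log n$ in the second-order term by $2$. We prove that the constant $2$ is optimal, even for first-order algorithms that revisit their samples. For fixed problem parameters, the online sample complexity of reaching gradient norm $\eps$ is $\sigma_*^2/\eps^2+2\rho\sigma_*/\eps+\Theta(\log(1/\eps))$.
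\end{abstract}

\section{Introduction}

Suppose that we wish to solve
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}F(\theta),\qquad F(\theta):=\E[f(\theta;\xi)],
\end{equation}
from a stream of i.i.d.\ samples $\xi_1,\dots,\xi_n$, each of which is accessed through the gradient $\nabla f(\cdot;\xi_i)$ and then discarded. The objective is $\mu$-strongly convex and $L$-smooth, with minimizer $\ts$. The noise $\zeta(\theta;\xi):=\nabla f(\theta;\xi)-\nabla F(\theta)$ is $\ell$-Lipschitz in mean square. At $\ts$ it has covariance $\Sigma^*$, with trace $\sigma_*^2$. Throughout we write
\[
\kappa:=L/\mu,\qquad \rho:=\ell/\mu,\qquad \chi:=\sqrt\kappa+\rho^2 .
\]
Local asymptotic minimax theory identifies $\sigma_*^2/n$ as the benchmark for the risk $\E\|\nabla F(\that_n)\|^2$ \cite{DR21}. Two bodies of work describe how closely an online algorithm can approach such benchmarks for finite $n$.

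\begin{enumerate}[label=(\arabic*)]
\item The first keeps the leading constant equal to one. It begins with iterate averaging \cite{PJ92,BM11,GP23} and includes the \ROOT{} algorithm of Li, Mou, Wainwright and Jordan. With a tuned step-size, their main theorem \cite[Theorem 2]{LMWJ22} gives
\begin{equation}\label{eq:old}
\E\|\nabla F(\that_n)\|^2-\frac{\sigma_*^2}{n}
\le C\Big\{\frac{\rho}{\sqrt n}+\frac{\kappa}{n}\Big\}\frac{\sigma_*^2\log n}{n}+O(n^{-7/4})
\end{equation}
once $n$ exceeds $\kappa+\rho^2$ by logarithmic factors. The theorem assumes a Lipschitz condition on the Hessian and fourth-moment conditions on the noise, and the last term depends on both.

\item The second uses acceleration to reduce $\kappa$ to $\sqrt\kappa$ \cite{Lan12,GL13,FSS19}. For Lipschitz noise, the recent VISOR algorithm of Jiang and Pananjady \cite{JP26} is accelerated and instance-optimal up to logarithmic factors. These guarantees lose constants or logarithms in the leading term.
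\end{enumerate}

\paragraph{Two open questions:}
Can an accelerated method keep the unit leading constant for general objectives under Lipschitz noise? An accelerated version of \ROOT{} is among the directions proposed in \cite{LMWJ22}. And what is the true second-order term? The order $n^{-3/2}$ is described as sharp in \cite{LMWJ22}, but we know of no earlier lower bound of this order that covers all first-order algorithms, and of no result on its constant.

We answer both questions with an algorithm that we call \emph{Tapered} \ROOT. It evaluates at most two gradients per sample and stores a constant number of vectors.

\begin{enumerate}[label=(\arabic*)]
\item With second moments only, and with no assumption on the Hessian, we prove that
\begin{equation}\label{eq:new}
\E\|\nabla F(\that_n)\|^2-\frac{\sigma_*^2}{n}\le \frac{2\rho\sigma_*^2}{n^{3/2}}+C\,\frac{(\sqrt\kappa+\rho^2)\,\sigma_*^2\log n}{n^2}
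\qquad\text{for } n\ge C\chi\log n .
\end{equation}
As in \eqref{eq:old}, we suppose for this display that $\|\nabla F(\theta_0)\|/\sigma_*$ is at most polynomial in $n$. In terms of sample complexity, gradient norm $\eps$ is reached with $(\sigma_*/\eps+\rho)^2$ samples plus an additive overhead of $\chi$ times a single logarithm.

\item We prove a matching lower bound $(\sigma_*/\eps+\rho)^2$, up to a correction that stays bounded as $\eps\to0$. It holds in high dimension for randomized algorithms that may query each sample many times and in any order. Thus the constant $2$ in \eqref{eq:new} cannot be reduced. Online algorithms need a further $\Omega(\rho^2\log(1/\eps))$ samples, so the logarithm in the third term is also necessary.

\item The same estimator is asymptotically normal with the Cram\'er--Rao covariance. Under a one-point Lipschitz condition on the Hessian and a third moment at $\ts$, it also satisfies accelerated bounds with unit leading constant for the estimation error and the objective gap.
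\end{enumerate}

We build the algorithm in \S\ref{sec:alg}, state the results in \S\ref{sec:main}, and list remaining questions in \S\ref{sec:future}. The appendices discuss related work and contain all proofs.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\op{\cdot}$ for the operator norm, and $\|X\|_{L^p}:=(\E\|X\|^p)^{1/p}$. We abbreviate $\zeta_i(\theta):=\zeta(\theta;\xi_i)$. The initial point $\theta_0$ is deterministic, and $G_0:=\|\nabla F(\theta_0)\|$. The letter $C$ stands for universal constants, and $a\asymp b$ means $b/C\le a\le Cb$. Logarithms are natural unless a base is shown.

\section{Constructing the Tapered \ROOT{} algorithm}\label{sec:alg}

The algorithm alternates between updating an estimate of the gradient and moving to a point at which that estimate would nearly vanish.

\subsection{Motivation and gradient estimator}

At stage $k$ we hold a point $x_k$ and draw a fresh batch $I_k$ of $b_k$ samples. With $\bar g_k(x):=b_k^{-1}\sum_{i\in I_k}\nabla f(x;\xi_i)$, we estimate $\nabla F(x_k)$ by
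\begin{equation}\label{eq:v}
v_k=\bar g_k(x_k)+\beta_k\big(v_{k-1}-\bar g_k(x_{k-1})\big).
\end{equation}
Let $T_k:=b_1+\dots+b_k$ and $T_0:=0$. The choice $\beta_k=T_{k-1}/T_k$ weights all samples equally, and gives a batched form of the estimator of \cite{LMWJ22}.

An informal calculation explains our batch sizes. A batch of size $b$ changes the estimate by about $\sigma_*\sqrt b/T_k$, so the next point lies within about $\sigma_*\sqrt b/(\mu T_k)$ of the current one. Carrying the estimate to that point with a batch of similar size adds noise of order $\rho\sigma_*/T_k$. This does not depend on $b$. Each stage therefore has a fixed statistical cost, and we want few stages. On the other hand, the last move should be short, because its errors must be corrected with samples that no longer improve the average.

A constant step-size $\eta$ acts like a constant batch size $1/(\eta\mu)$ and has to compromise between these aims. We let the batches grow geometrically and then shrink geometrically. This gives a logarithmic number of stages and a short last move.

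\subsection{The accelerated move}

Given a point $x$ and an estimate $v$ of $\nabla F(x)$, we approximately solve
\begin{equation}\label{eq:shifted}
\nabla F(y)-\nabla F(x)+v=0 .
\end{equation}
This equation involves only gradient differences, so its noise is proportional to the distance travelled. We use accelerated stochastic approximation \cite{Lan12} inside recursive regularization \cite{AZ18,FSS19,LOZ23}, and we move the anchor of the differences each time the regularization increases. Put $q:=1/80$, $J:=1+\lfloor\log_2\kappa\rfloor$, $\mu_j:=2^j\mu$, and
\begin{equation}\label{eq:params}
s_j:=\Big\lceil \frac4q\sqrt{\frac{L}{\mu_j}}+\frac{256\,\ell^2}{q^4\mu_j^2}\Big\rceil,\qquad
\eta_j:=\frac{4}{q^2\mu_js_j^2},\qquad N:=2\sum_{j=0}^{J-1}s_j .
\end{equation}
Algorithm~\ref{alg:move} uses exactly $N$ samples. Since $\mu_{J-1}\le L<\mu_J$, summing two geometric series gives
\begin{equation}\label{eq:N}
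\chi\le N\le C\chi,\qquad\text{and moreover}\qquad \rho\le 10^{-3}\sqrt N .
\end{equation}
The numerical constants are chosen to shorten the proofs and are far too large for practical use.

\begin{algorithm}[t]
\caption{$\Move(x,v)$}\label{alg:move}
\begin{algorithmic}[1]
\STATE $y_0=x$, $u_0=v$
\FOR{$j=0,\dots,J-1$}
\STATE Define $h_j(y;\xi):=u_j+\nabla f(y;\xi)-\nabla f(y_j;\xi)+(\mu_j-\mu)(y-y_j)$, and set $p_0=\bar p_0=y_j$
\FOR{$t=1,\dots,s_j$}
\STATE $\alpha_t=2/(t+1)$,\quad $m_t=(1-\alpha_t)\bar p_{t-1}+\alpha_tp_{t-1}$
\STATE $p_t=p_{t-1}-\eta_jt\,h_j(m_t;\xi)$ with a fresh sample $\xi$,\quad $\bar p_t=(1-\alpha_t)\bar p_{t-1}+\alpha_tp_t$
\ENDFOR
\STATE $y_{j+1}=\bar p_{s_j}$,\quad $u_{j+1}=$ average of $h_j(y_{j+1};\xi)$ over $s_j$ fresh samples
\ENDFOR
\STATE \textbf{Output:} $y_J$
\end{algorithmic}
\end{algorithm}

\subsection{Burn-in, tapering and landing}

\begin{lemma}[Tapered batches]\label{lem:batches}
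For every integer $T\ge3N$ there are an integer $K$ with $3\le K\le1+2\log_2(T/N)$ and integers $b_1,\dots,b_K\ge N$ with sum $T$ such that
\[
b_1=b_K=N,\qquad \tfrac12\le b_{k+1}/b_k\le2\quad(1\le k<K),\qquad KN\le T\le2^KN .
\]
\end{lemma}
\noindent The construction is given in \S\ref{sec:pf-batches}.

Algorithm~\ref{alg:main} has three phases. The \emph{burn-in} phase restarts the estimate at every stage in order to forget $\theta_0$. The \emph{averaging} phase uses the tapered batches. The \emph{landing} phase sets $\beta_k=1$, which is the SARAH update \cite{NLST17}, and drives $v_k$ to zero geometrically. In \cite{LMWJ22}, the Lipschitz Hessian and the fourth moments serve to bound the correlation between $v_k$ and its error $v_k-\nabla F(x_k)$. After landing, the Cauchy--Schwarz inequality is enough for this.

\begin{algorithm}[t]
\caption{Tapered \ROOT}\label{alg:main}
\begin{algorithmic}[1]
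\STATE \textbf{Input:} $\theta_0$; number $B\ge0$ of burn-in stages; number $T\ge3N$ of averaged samples
\STATE Take $K$ and $b_1,\dots,b_K$ from Lemma~\ref{lem:batches}, let $b_k=N$ for all other $k$, and set $x_{1-B}=\theta_0$
\FOR{$k=1-B,\dots,2K$}
\STATE $\beta_k=0$ if $k\le0$;\quad $\beta_k=T_{k-1}/T_k$ if $1\le k\le K$;\quad $\beta_k=1$ if $k>K$
\STATE Compute $v_k$ from \eqref{eq:v} with $b_k$ fresh samples, omitting the second term if $\beta_k=0$
\STATE $x_{k+1}=\Move(x_k,v_k)$
\ENDFOR
\STATE \textbf{Output:} $\that=x_{2K+1}$
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}

We give a bound for arbitrary tuning in \S\ref{sec:prelim} and specialize it in \S\ref{sec:upper}. The lower bounds are in \S\ref{sec:lower}, and the limiting distribution is in \S\ref{sec:asymp}.

\subsection{Preliminary nonasymptotic results}\label{sec:prelim}

We take $\nabla f$ to be jointly measurable, with $\E\nabla f(\theta;\xi)=\nabla F(\theta)$ for every $\theta$.

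\begin{assumption}[Strong convexity and smoothness]\label{as:F}
The function $F$ is differentiable and $\mu$-strongly convex, and $\nabla F$ is $L$-Lipschitz, where $0<\mu\le L$.
\end{assumption}
\begin{assumption}[Finite variance at the minimizer]\label{as:var}
The matrix $\Sigma^*:=\E[\zeta(\ts;\xi)\zeta(\ts;\xi)^\top]$ has finite trace $\sigma_*^2$.
\end{assumption}
\begin{assumption}[Lipschitz noise]\label{as:lip}
For all $\theta,\theta'\in\R^d$ we have $\nL{\zeta(\theta;\xi)-\zeta(\theta';\xi)}\le\ell\|\theta-\theta'\|$.
\end{assumption}

These are slightly weaker than the conditions under which \cite[Theorem 1]{LMWJ22} obtains the leading term $28\sigma_*^2/n$. The functions $f(\cdot;\xi)$ need not be convex. Our first result says that $O(\chi)$ samples reduce the residual of \eqref{eq:shifted} by a constant factor, with no logarithmic loss.

\begin{proposition}[Contraction of the move]\label{prop:move}
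Under Assumptions~\ref{as:F} and~\ref{as:lip}, for all $x,v\in\R^d$ the point $y=\Move(x,v)$ satisfies
\[
\nL{\nabla F(y)-\nabla F(x)+v}\le\tfrac18\|v\| .
\]
\end{proposition}

Let $S:=\sum_{k=1}^K\sum_{i\in I_k}\zeta_i(\ts)$, which is a sum of $T$ i.i.d.\ centered vectors.

\begin{theorem}[Bounds for arbitrary tuning]\label{thm:general}
Let Assumptions~\ref{as:F}--\ref{as:lip} hold, and put $\sbar:=\sigma_*+4^{-B}\sqrt N\,G_0$. Algorithm~\ref{alg:main} uses $T+N(2B+3K)$ samples. For every matrix $M$ with $\op M\le1$, its output satisfies
\begin{align}
\E\|M\nabla F(\that)\|^2&\le\frac{\Tr(M\Sigma^*M^\top)}{T}+\frac{2\rho\sigma_*^2}{T^{3/2}}+\frac{KN\sbar^2}{T^2},\label{eq:general}\\
\E\|\nabla F(\that)+S/T\|^2&\le\frac{KN\sbar^2}{T^2}.\label{eq:linear}
\end{align}
\end{theorem}
\noindent These two results are proved in \S\ref{sec:pf-move} and \S\ref{sec:pf-general}.

\subsection{Improved nonasymptotic upper bounds}\label{sec:upper}

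Choosing $B$ and $T$ gives our main upper bound.

\begin{theorem}[Accelerated bound with the sharp second-order term]\label{thm:main}
Let Assumptions~\ref{as:F}--\ref{as:lip} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\sigma_*>0$, $\Lambda\ge\log(en+G_0/\sigma_*)$ and $n\ge32N\Lambda$. With $B=\lceil2\Lambda\rceil$ and $T=n-\lceil15\Lambda\rceil N$, Algorithm~\ref{alg:main} uses at most $n$ samples, and its output $\that_n$ satisfies
\begin{equation}\label{eq:main}
\E\|\nabla F(\that_n)\|^2\le\frac{\sigma_*^2}{n}\Big\{1+\frac{2\rho}{\sqrt n}+C\,\frac{(\sqrt\kappa+\rho^2)\Lambda}{n}\Big\}.
\end{equation}
\item Given $\eps>0$, $\sigma\ge\sigma_*$ and $G\ge G_0$, one can choose $B$ and $T$ from $(\mu,L,\ell,\sigma,G,\eps)$ so that $\E\|\nabla F(\that)\|^2\le\eps^2$ and the number of samples is at most
\begin{equation}\label{eq:complexity}
\Big(\frac\sigma\eps+\rho\Big)^2+C(\sqrt\kappa+\rho^2)\log\Big(2+\frac{G+\sigma}{\eps}\Big).
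\end{equation}
\end{enumerate}
\end{theorem}
\noindent See \S\ref{sec:pf-main} for the proof. We compare \eqref{eq:main} with \eqref{eq:old}, taking $\Lambda\asymp\log n$.

\begin{enumerate}[label=(\roman*)]
\item The coefficient of $\rho\sigma_*^2n^{-3/2}$ falls from $C\log n$ to $2$, and the term of order $n^{-7/4}$ is gone. Since $\rho^2/n\le\rho/\sqrt n$, the new excess risk is never more than a constant multiple of the old one.

\item The dependence on $\kappa$ becomes $\sqrt\kappa$, both in the sample size requirement and in the remainder. Without noise, \eqref{eq:complexity} has order $\sqrt\kappa\log(1/\eps)$, which is the classical optimal order for deterministic first-order methods \cite{NY83}.

\item The bound is uniform over all smooth and strongly convex objectives. For example, it covers regularized Huber-type objectives whose Hessian is discontinuous at $\ts$.
\end{enumerate}

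To pass from the gradient to other metrics with sharp constants, we need a quantitative linearization of $\nabla F$. The next condition follows from the Hessian and fourth-moment assumptions of \cite{LMWJ22}.

\begin{assumption}[Linearization and third moment at the minimizer]\label{as:hess}
The Hessian $H^*:=\nabla^2F(\ts)$ exists, $\|\nabla F(\theta)-H^*(\theta-\ts)\|\le L_H\|\theta-\ts\|^2$ for all $\theta$, and $\widetilde\sigma_*:=\|\zeta(\ts;\xi)\|_{L^3}<\infty$.
\end{assumption}

\begin{corollary}[Estimation error and objective gap]\label{cor:metrics}
In the setting of Theorem~\ref{thm:main}(a), let Assumption~\ref{as:hess} hold as well. Then
\begin{align*}
\E\|\that_n-\ts\|^2&\le\frac{\Tr\big((H^*)^{-1}\Sigma^*(H^*)^{-1}\big)}{n}+\frac{\mathcal H_n}{\mu^2},\\
\E[F(\that_n)-F(\ts)]&\le\frac{\Tr\big((H^*)^{-1}\Sigma^*\big)}{2n}+\frac{\mathcal H_n}{2\mu},
\end{align*}
where $\mathcal H_n:=\big(2\rho\sigma_*^2+CL_H\widetilde\sigma_*^3/\mu^2\big)n^{-3/2}+C\chi\Lambda\sigma_*^2n^{-2}$.
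\end{corollary}
\noindent The proof, in \S\ref{sec:pf-metrics}, uses only second moments of the iterates.

\subsection{Matching lower bounds}\label{sec:lower}

Fix $(\mu,L,\ell,\sigma,G)$. Let $\mathcal P$ be the class of problems \eqref{eq:problem}, in all dimensions, that satisfy Assumptions~\ref{as:F}--\ref{as:lip} with $\sigma_*\le\sigma$ and $\|\nabla F(0)\|\le G$.

A \emph{first-order algorithm with $n$ samples} knows these parameters and $d$, and may be randomized. It adaptively submits queries $(\theta,t)\in\R^d\times\{1,\dots,n\}$, receives $\nabla f(\theta;\xi_t)$, and finally outputs a point. It has no other access to the problem. Its memory and computation are unrestricted. The number of queries may be any function of $n$ and the parameters, but must be bounded independently of $d$. The algorithm is \emph{online} if the indices $t$ of its queries are nondecreasing.

Let $\nany(\eps)$ be the least $n$ for which some first-order algorithm guarantees $\E\|\nabla F(\that)\|^2\le\eps^2$ on all of $\mathcal P$. Define $\nonl(\eps)$ in the same way for online algorithms. Both are at most \eqref{eq:complexity}.

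\begin{theorem}[Lower bounds]\label{thm:lower}
For all $0<\mu\le L$, $\ell>0$, $\sigma\ge0$ and $0<\eps<G$,
\begin{align}
\nany(\eps)&\ge\Big(\frac\sigma\eps+\rho\Big)^2\Big(1-\frac{\eps^2}{G^2}\Big),\label{eq:lb-any}\\
\nonl(\eps)&\ge\Big(\frac\sigma\eps+\rho\Big)^2\Big(1-\frac{\eps^2}{G^2}\Big)+\frac{\rho^2}{4}\log_2\frac{G}{8\eps}-\log\Big(1+\frac{\rho^2G^2}{(\sigma+\rho\eps)^2}\Big).\label{eq:lb-onl}
\end{align}
\end{theorem}
\noindent The proof is in \S\ref{sec:pf-lower}. For \eqref{eq:lb-any}, the noise has size about $\sigma+\rho\eps$ except in a small neighborhood of $\ts$, inside which it falls to $\sigma$. In high dimension an algorithm cannot find this neighborhood before it has solved the problem. Combining Theorems~\ref{thm:main} and~\ref{thm:lower} has three consequences.

\begin{enumerate}[label=(\roman*)]
\item For fixed positive parameters, the terms subtracted in \eqref{eq:lb-any} and \eqref{eq:lb-onl} stay bounded as $\eps\to0$. Hence
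\[
\nany(\eps)=\frac{\sigma^2}{\eps^2}+\frac{2\rho\sigma}{\eps}+O\Big(\log\frac1\eps\Big),\qquad
\nonl(\eps)=\frac{\sigma^2}{\eps^2}+\frac{2\rho\sigma}{\eps}+\Theta\Big(\log\frac1\eps\Big).
\]
A worst-case risk bound $\frac{\sigma^2}{n}\{1+(c+o(1))\rho/\sqrt n\}$ would give $\nany(\eps)\le\sigma^2/\eps^2+(c+o(1))\rho\sigma/\eps$. So $c=2$ is optimal, and revisiting samples saves at most logarithmically many of them.

\item If $\rho^2\ge\max\{16,\sqrt\kappa\}$, $G\ge\sigma$ and $G/\eps\ge C$, then with universal constants
\[
\nonl(\eps)-(\sigma/\eps+\rho)^2\asymp\rho^2\log(G/\eps).
\]
Indeed, $(\sigma+\rho\eps)^2/G^2\le2\rho^2$, and the last logarithm in \eqref{eq:lb-onl} is at most $2\log_2(G/\eps)\le\frac{\rho^2}{8}\log_2(G/\eps)$.

\item The instances used for \eqref{eq:lb-any} have a quadratic objective and Gaussian noise at $\ts$. They also satisfy Assumption~\ref{as:lip} in $L^4$ with the same $\ell$. The stronger assumptions of \cite[Theorem 2]{LMWJ22} therefore do not permit a smaller constant.
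\end{enumerate}
These are worst-case statements. The hard instances depend on $\eps$, and a fixed instance can have a smaller second-order term.

\subsection{Asymptotic results}\label{sec:asymp}

The expansion \eqref{eq:linear} also yields the efficient limit law.

\begin{corollary}[Asymptotic efficiency]\label{cor:clt}
Let Assumptions~\ref{as:F}--\ref{as:lip} hold with $\sigma_*>0$, and let $\nabla F$ be differentiable at $\ts$ with derivative $H^*$. If $\that_n$ is tuned as in Theorem~\ref{thm:main}(a) with $\Lambda=o(n)$, then
\[
\sqrt n\,(\that_n-\ts)\xrightarrow{d}\mathcal N\big(0,(H^*)^{-1}\Sigma^*(H^*)^{-1}\big).
\]
\end{corollary}
\noindent See \S\ref{sec:pf-clt} for the proof.

\section{Future directions}\label{sec:future}

The first two terms of the sample complexity are now known exactly, but the coefficient of the logarithmic term is not. For online algorithms it lies between $\rho^2$ and $\sqrt\kappa+\rho^2$, up to constants. Our schedule uses the horizon $n$ and the parameters $(\mu,L,\ell)$, as does the tuning behind \eqref{eq:old}, and it would be useful to attain \eqref{eq:main} without them. Finally, Theorem~\ref{thm:lower} relies on high dimension and on gradient access. We do not know the second-order constant in a fixed dimension, or for estimators that observe each function $f(\cdot;\xi_i)$ in full.

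\begin{thebibliography}{LMWJ22}
\small
\bibitem[ACD+23]{ACD23} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[AZ18]{AZ18} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem[BM11]{BM11} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.
\bibitem[CO19]{CO19} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem[DR21]{DR21} J.~C. Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 2021.
\bibitem[FGKS15]{FGKS15} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015.
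\bibitem[FSS+19]{FSS19} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
\bibitem[GL13]{GL13} S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. \emph{SIAM Journal on Optimization}, 2013.
\bibitem[GP23]{GP23} S.~Gadat and F.~Panloup. Optimal non-asymptotic analysis of the Ruppert--Polyak averaging stochastic algorithm. \emph{Stochastic Processes and their Applications}, 2023.
\bibitem[IJLL23]{IJLL23} S.~Ilandarideva, A.~Juditsky, G.~Lan, and T.~Li. Accelerated stochastic approximation with state-dependent noise. arXiv preprint, 2023.
\bibitem[JP26]{JP26} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
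\bibitem[JZ13]{JZ13} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem[Lan12]{Lan12} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 2012.
\bibitem[Li24]{Li24} C.~J. Li. Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize. arXiv:2407.10955, 2024.
\bibitem[LK26]{LK26} S.~Lee and D.~Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.
\bibitem[LMWJ22]{LMWJ22} C.~J. Li, W.~Mou, M.~J. Wainwright, and M.~I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. \emph{COLT}, 2022. arXiv:2008.12690 (numbering follows the revised version).
\bibitem[LOZ23]{LOZ23} G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
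\bibitem[NLST17]{NLST17} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[NY83]{NY83} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[PJ92]{PJ92} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 1992.
\bibitem[SDDG26]{SDDG26} A.~Suvorikova, D.~Dvinskikh, Y.~Dorn, and A.~Gasnikov. When momentum helps Polyak--Ruppert averaging. arXiv:2610.27990, 2026.
\bibitem[WS16]{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}

\appendix
\section*{Appendices}

Appendix~\ref{sec:related} records the sources of our techniques, and Appendix~\ref{sec:compare} compares guarantees. Appendix~\ref{sec:proofs} proves the results of \S\ref{sec:main}, using three lemmas whose proofs are in Appendix~\ref{sec:aux}.

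\section{Additional related work}\label{sec:related}

\paragraph{Recursive gradient estimators.}
The update \eqref{eq:v} has the form used by SARAH \cite{NLST17} and STORM \cite{CO19}. From \cite{LMWJ22} we take the equal weights, the restarts during burn-in, and the martingale decomposition of the tracking error. The telescoping identity \eqref{eq:telescope} is a batched version of one in the proof of their Lemma 5. Geometrically growing batches appear in Streaming SVRG \cite{FGKS15}. Our additions are the shrinking batches and the landing phase, which leave the telescoped term as the only contribution of order $n^{-3/2}$.

\paragraph{Acceleration and small gradients.}
The inner loop of Algorithm~\ref{alg:move} is the method of \cite{Lan12}, applied to anchored differences as in SVRG \cite{JZ13}. VISOR \cite{JP26} also wraps variance reduction around an accelerated loop, and \cite{IJLL23} studies acceleration under state-dependent noise. Recursive regularization is due to \cite{AZ18}. It was combined with acceleration in \cite{FSS19}, and \cite{LOZ23} removed its logarithmic overhead in the deterministic case. Proposition~\ref{prop:move} adapts this last idea to Lipschitz noise.

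\paragraph{Lower bounds.}
Using high dimension to hide part of an instance from the queries is a standard device \cite{NY83,WS16,ACD23}. The idea that the $n^{-3/2}$ term reflects the change of the noise variance over a ball of radius $\sigma_*/(\mu\sqrt n)$ appears in \cite{Li24}. Theorem~\ref{thm:lower} turns that observation into a lower bound with an exact constant.

\section{Comparison to related works}\label{sec:compare}

\paragraph{Bounds with unit leading constant.}
Table~\ref{tab} lists the closest results. The diminishing-step version of \ROOT{} \cite{Li24} does not need the horizon, which is an advantage over our method. It attains the order $n^{-3/2}$ under a one-point Lipschitz Hessian, and gives a gradient bound with unit constant and a slower remainder without that condition. It is not accelerated. For quadratic objectives with additive noise, \cite{SDDG26} shows that the averaged Nesterov method has relative variance error $O(\sqrt\kappa/n)$ in each eigendirection. Its nonquadratic extension assumes additive noise and a Lipschitz Hessian.

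\paragraph{Bounds up to constants or logarithms.}
The guarantees of \cite{JP26} hold in any Hilbert norm, while ours are Euclidean. Their lower bounds are local and apply to all estimators, while ours are global and apply to gradient oracles. Their upper and lower bounds agree up to logarithmic factors, so they do not resolve second-order terms. For monotone inclusions with Lipschitz noise of bounded variance $\sigma^2$, \cite{LK26} obtains a squared residual whose noise term is $O(\sigma^2/n)$, with a constant larger than one.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcclc}
\toprule
Method & Lipschitz Hessian & Unit constant & Next term & Accelerated\\
\midrule
Averaging \cite{BM11} & assumed & yes & $O(n^{-7/6})$ & no\\
Averaging \cite{GP23} & assumed & yes & $O(n^{-5/4})$ & no\\
\ROOT{} \cite{LMWJ22} & assumed & yes & $O(n^{-3/2}\log n)$ & no\\
VISOR \cite{JP26} & assumed & no & not resolved & yes\\
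Theorem~\ref{thm:main} & not assumed & yes & $2\rho\sigma_*^2n^{-3/2}$, optimal & yes\\
\bottomrule
\end{tabular}
\caption{Nonasymptotic guarantees. The averaging and VISOR rows concern the estimation error, for which our Corollary~\ref{cor:metrics} also needs a condition on the Hessian.}\label{tab}
\end{table}

\section{Proofs of nonasymptotic and asymptotic results}\label{sec:proofs}

Strong convexity gives $\mu\|x-y\|\le\|\nabla F(x)-\nabla F(y)\|$, which we use without comment. In our algorithms, each sample is evaluated at points determined by earlier samples, so Assumption~\ref{as:lip} applies conditionally on the past. By induction, all iterates are square integrable.

\subsection{Proof of Proposition~\ref{prop:move}}\label{sec:pf-move}

For $0\le j\le J$, define the random function
\[
\Psi_j(y):=F(y)+\ip{u_j-\nabla F(y_j)}{y}+\frac{\mu_j-\mu}{2}\|y-y_j\|^2,
\]
and let $y_j^*$ be its minimizer. This function is $\mu_j$-strongly convex. It is $2L$-smooth for $j<J$ and $2\mu_J$-smooth for $j=J$. For $j<J$, given the past, $h_j(y;\xi)$ has mean $\nabla\Psi_j(y)$ and variance at most $\ell^2\|y-y_j\|^2$. Our goal is to bound $\nabla\Psi_0(y_J)=\nabla F(y_J)-\nabla F(x)+v$.

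\begin{lemma}[One accelerated pass]\label{lem:acsa}
For $0\le j<J$ we have $\nL{y_{j+1}-y_j^*}\le q\nL{y_j-y_j^*}$.
\end{lemma}
\noindent The proof is in \S\ref{sec:pf-acsa}.

Let $r_j:=\nL{y_j-y_j^*}$ and $e_{j+1}:=u_{j+1}-\nabla\Psi_j(y_{j+1})$. By Lemma~\ref{lem:acsa} and \eqref{eq:params},
\[
\nL{y_{j+1}-y_j}\le2r_j,\qquad \nL{e_{j+1}}\le\frac{2\ell r_j}{\sqrt{s_j}}\le q\mu_jr_j .
\]
Since $\mu_{j+1}=2\mu_j$, the definitions give
\begin{equation}\label{eq:psi}
\nabla\Psi_{j+1}(y)=\nabla\Psi_j(y)+e_{j+1}+\mu_j(y-y_{j+1})\qquad\text{for all }y .
\end{equation}
At $y=y_j^*$ this yields $\nL{\nabla\Psi_{j+1}(y_j^*)}\le2q\mu_jr_j$, so $\nL{y_{j+1}^*-y_j^*}\le qr_j$. Hence $r_{j+1}\le2qr_j$. As $\nabla\Psi_0(y_0)=v$, we have $\mu_0r_0\le\|v\|$, and therefore $\mu_jr_j\le(4q)^j\|v\|$.

Summing \eqref{eq:psi} at $y=y_J$ gives
\[
\nabla\Psi_0(y_J)=\nabla\Psi_J(y_J)-\sum_{j=0}^{J-1}e_{j+1}-\sum_{j=0}^{J-1}\mu_j(y_J-y_{j+1}).
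\]
The first term has $L^2$ norm at most $2\mu_Jr_J$. The last sum has $L^2$ norm at most $\sum_{i=1}^{J-1}2r_i\sum_{j<i}\mu_j\le2\sum_{i=1}^{J-1}\mu_ir_i$. Thus
\[
\nL{\nabla\Psi_0(y_J)}\le2\sum_{i=1}^J\mu_ir_i+q\sum_{j=0}^{J-1}\mu_jr_j\le\frac{9q}{1-4q}\|v\|=\frac9{76}\|v\|\le\frac18\|v\|,
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:pf-general}

Define the tracking error, the residual of a move, and the size of the gradient by
\[
z_k:=v_k-\nabla F(x_k),\qquad w_{k+1}:=\nabla F(x_{k+1})+z_k,\qquad \gamma_k:=\nL{\nabla F(x_k)} .
\]
Apply Proposition~\ref{prop:move} conditionally on $(x_k,v_k)$, and note that $\nabla F(x_{k+1})-\nabla F(x_k)=w_{k+1}-v_k$. At every stage this gives
\begin{equation}\label{eq:basic}
\nL{w_{k+1}}\le\tfrac18\nL{v_k},\qquad
\mu\nL{x_{k+1}-x_k}\le\tfrac98\nL{v_k},\qquad
\gamma_{k+1}\le\nL{z_k}+\tfrac18\nL{v_k}.
\end{equation}
With $\bar\zeta_k:=\bar g_k-\nabla F$, the update \eqref{eq:v} reads
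\begin{equation}\label{eq:z}
z_k=\bar\zeta_k(x_k)+\beta_k\big(z_{k-1}-\bar\zeta_k(x_{k-1})\big).
\end{equation}

\paragraph{Step 1: burn-in.}
For $k\le0$ we have $\nL{z_k}\le(\sigma_*+\rho\gamma_k)/\sqrt N$ and $\nL{v_k}\le\gamma_k+\nL{z_k}$. By \eqref{eq:basic} and \eqref{eq:N},
\[
\gamma_{k+1}\le\tfrac18\gamma_k+\tfrac98\nL{z_k}\le\tfrac14\gamma_k+\frac{9\sigma_*}{8\sqrt N}.
\]
After $B$ stages,
\begin{equation}\label{eq:burn}
\gamma_1\le4^{-B}G_0+\frac{3\sigma_*}{2\sqrt N}\le\frac{3\sbar}{2\sqrt N}.
\end{equation}

\paragraph{Step 2: averaging.}
Let $\delta_i(x):=\zeta_i(x)-\zeta_i(\ts)$. For $1\le k\le K$, set
\[
S_k:=\sum_{i\in I_k}\zeta_i(\ts),\qquad
\Delta_k:=\frac1{b_k}\sum_{i\in I_k}\big\{T_k\delta_i(x_k)-T_{k-1}\delta_i(x_{k-1})\big\}.
\]
Here and below, terms multiplied by $T_0=0$ are omitted. Both $S_k$ and $\Delta_k$ have mean zero given the samples that precede $I_k$. From \eqref{eq:z} and the definition of $w_k$,
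\begin{align}
T_kz_k&=T_{k-1}z_{k-1}+S_k+\Delta_k,\label{eq:Tz}\\
T_kv_k&=T_{k-1}w_k+b_k\nabla F(x_k)+S_k+\Delta_k.\label{eq:Tv}
\end{align}
The summands of $\Delta_k$ are conditionally i.i.d.\ and equal $b_k\delta_i(x_k)+T_{k-1}(\zeta_i(x_k)-\zeta_i(x_{k-1}))$. So Assumption~\ref{as:lip} and \eqref{eq:basic} give
\begin{equation}\label{eq:Delta}
\nL{\Delta_k}\le\frac{\rho}{\sqrt{b_k}}\Big(b_k\gamma_k+\tfrac98T_{k-1}\nL{v_{k-1}}\Big).
\end{equation}
We prove by induction that, for $1\le k\le K$,
\begin{equation}\label{eq:induct}
\nL{\Delta_k}\le17\rho\sbar,\qquad \nL{z_k}\le\frac{2\sbar}{\sqrt{T_k}},\qquad T_k\nL{v_k}\le8\sbar\sqrt{b_k}.
\end{equation}
Assume these bounds at all indices $1,\dots,k-1$. Then
\begin{equation}\label{eq:two}
T_{k-1}\nL{v_{k-1}}\le8\sqrt2\,\sbar\sqrt{b_k},\qquad b_k\gamma_k\le3\sqrt2\,\sbar\sqrt{b_k}.
\end{equation}
For $k=1$ this follows from \eqref{eq:burn}. For $k\ge2$, the first bound uses $b_{k-1}\le2b_k$. The second uses $b_k\le2T_{k-1}$ together with $\gamma_k\le3\sbar/\sqrt{T_{k-1}}$, which follows from \eqref{eq:basic} and the induction hypothesis.

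Substituting \eqref{eq:two} into \eqref{eq:Delta} gives $\nL{\Delta_k}\le12\sqrt2\rho\sbar\le17\rho\sbar$. Since $17\rho\le\sqrt N$, we obtain $\nL{S_j+\Delta_j}\le2\sbar\sqrt{b_j}$ for all $j\le k$. The increments in \eqref{eq:Tz} are orthogonal, so $\nL{T_kz_k}^2\le4\sbar^2T_k$. Finally, \eqref{eq:Tv}, \eqref{eq:basic} and \eqref{eq:two} give
\[
T_k\nL{v_k}\le(\sqrt2+3\sqrt2+2)\,\sbar\sqrt{b_k}\le8\sbar\sqrt{b_k}.
\]
This completes the induction.

Since $b_K=N$, we have $T\nL{v_K}\le8\sbar\sqrt N$. Now $T\nabla F(x_K)=Tv_K-S-\sum_{k=1}^K\Delta_k$, so by orthogonality of the $\Delta_k$ and \eqref{eq:N},
\begin{equation}\label{eq:gK}
T\gamma_K\le8\sbar\sqrt N+\sigma_*\sqrt T+17\rho\sbar\sqrt K\le\sigma_*\sqrt T+9\sbar\sqrt{KN}.
\end{equation}

\paragraph{Step 3: landing.}
For $K<k\le2K$, put $\Delta_k:=T(z_k-z_{k-1})=T(\bar\zeta_k(x_k)-\bar\zeta_k(x_{k-1}))$. This is again a martingale difference, and by \eqref{eq:basic},
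\[
\nL{\Delta_k}\le\frac{9\rho}{8\sqrt N}\,T\nL{v_{k-1}}.
\]
As $v_k=w_k+\Delta_k/T$, it follows that $\nL{v_k}\le\frac14\nL{v_{k-1}}$. Hence, for $1\le j\le K$,
\[
T\nL{v_{K+j}}\le8\cdot4^{-j}\sbar\sqrt N,\qquad \nL{\Delta_{K+j}}\le9\cdot4^{1-j}\rho\sbar .
\]
Set $R:=\sum_{k=1}^{2K}\Delta_k$ and $W:=Tw_{2K+1}$. Then $Tz_{2K}=S+R$, and so
\begin{equation}\label{eq:decomp}
T\nabla F(\that)=-(S+R)+W .
\end{equation}
Using orthogonality and $K\ge3$,
\begin{equation}\label{eq:RW}
\nL R^2\le(289K+87)\rho^2\sbar^2\le324K\rho^2\sbar^2,\qquad \nL W\le4^{-K}\sbar\sqrt N .
\end{equation}
By \eqref{eq:N}, $\nL R+\nL W\le\sbar\sqrt{KN}$. This proves \eqref{eq:linear}.

\paragraph{Step 4: the cross term.}
For deterministic $x$, let $c(x):=\E\ip{M\zeta_1(\ts)}{M\delta_1(x)}$. Then $|c(x)|\le\sigma_*\ell\|x-\ts\|\le\rho\sigma_*\|\nabla F(x)\|$. Increments from different stages are orthogonal, and within a stage different samples are conditionally independent. Therefore
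\begin{equation}\label{eq:telescope}
\E\ip{MS}{MR}=\sum_{k=1}^K\E\ip{MS_k}{M\Delta_k}
=\sum_{k=1}^K\E\big[T_kc(x_k)-T_{k-1}c(x_{k-1})\big]=T\,\E c(x_K).
\end{equation}
The right side is at most $\rho\sigma_*T\gamma_K$. Together with \eqref{eq:gK}, \eqref{eq:RW} and \eqref{eq:N}, this gives
\begin{align*}
\E\|M(S+R)\|^2&\le T\Tr(M\Sigma^*M^\top)+2\rho\sigma_*^2\sqrt T+18\rho\sbar^2\sqrt{KN}+324K\rho^2\sbar^2\\
&\le T\Tr(M\Sigma^*M^\top)+2\rho\sigma_*^2\sqrt T+0.02\,KN\sbar^2 .
\end{align*}
It remains to include $W$. Since $KN\le T\le2^KN$, we have $\nL{S+R}\le2\sbar\sqrt T\le2^{1+K/2}\sbar\sqrt N$. Hence
\[
2\nL W\nL{S+R}+\nL W^2\le\big(4\cdot2^{-3K/2}+16^{-K}\big)N\sbar^2\le N\sbar^2 .
\]
Inserting the last two displays into \eqref{eq:decomp} and using $0.02K+1\le K$ proves \eqref{eq:general}. The three phases use $2BN$, $T+KN$ and $2KN$ samples, which gives the stated count. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

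\paragraph{Part (a).}
As $\Lambda\ge1$, we have $n-T\le16N\Lambda\le n/2$, so $T\ge3N$. Also $K\le1+2\log_2n\le3\Lambda$. Thus $2B+3K\le15\Lambda$, and at most $n$ samples are used. Both $\sqrt N$ and $G_0/\sigma_*$ are at most $e^\Lambda$, so $\sbar\le2\sigma_*$.

For $p\in\{1,3/2\}$ we have $T^{-p}\le n^{-p}(1+CN\Lambda/n)$. Using $\rho\le\sqrt n$ and $N\le C\chi$, Theorem~\ref{thm:general} gives, for $\op M\le1$,
\begin{align}
\E\|M\nabla F(\that_n)\|^2&\le\frac{\Tr(M\Sigma^*M^\top)}{n}+\frac{2\rho\sigma_*^2}{n^{3/2}}+\frac{C\chi\Lambda\sigma_*^2}{n^2},\label{eq:Mn}\\
\E\|\nabla F(\that_n)+S/T\|^2&\le\frac{C\chi\Lambda\sigma_*^2}{n^2}.\label{eq:linn}
\end{align}
Taking $M=I$ proves \eqref{eq:main}.

\paragraph{Part (b).}
Let $a:=\sigma/\eps$ and $l:=\lceil\log_2(2+a)\rceil$, and choose
\[
B=\lceil\log_4(1+G/\eps)\rceil,\qquad T=\lceil(a+\rho)^2\rceil+100Nl .
\]
Then $T/N\le(a+1)^2+1+100l\le26\cdot4^l$, so $K\le15l$. Also $a\le\sqrt T$ and $\sbar\le\eps(a+\sqrt N)\le2\eps\sqrt T$. By \eqref{eq:general},
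\[
\E\|\nabla F(\that)\|^2\le\frac{\eps^2}{T}\big(a^2+2\rho a+4KN\big)\le\eps^2 .
\]
The sample count $T+N(2B+3K)$ is at most $(a+\rho)^2+CN(l+B)$, which proves \eqref{eq:complexity}. \qed

\subsection{Proof of Corollary~\ref{cor:metrics}}\label{sec:pf-metrics}

Write $H=H^*\succeq\mu I$, $x=\that_n-\ts$ and $g=\nabla F(\that_n)$. Both $\|x\|$ and $\|H^{-1}g\|$ are at most $\|g\|/\mu$. Assumption~\ref{as:hess} gives
\begin{align*}
\|x\|^2-\|H^{-1}g\|^2&=\ip{H^{-1}(Hx-g)}{x+H^{-1}g}\le2L_H\|g\|^3/\mu^4,\\
x^\top Hx-g^\top H^{-1}g&=\ip{Hx-g}{x+H^{-1}g}\le2L_H\|g\|^3/\mu^3 .
\end{align*}
Integrating along the segment from $\ts$ to $\that_n$ gives $F(\that_n)-F(\ts)\le\frac12x^\top Hx+\frac13L_H\|x\|^3$. By strong convexity, $\mu^2\|x\|^2$ and $2\mu(F(\that_n)-F(\ts))$ are also at most $\|g\|^2$. With $\omega(r):=\min\{3L_Hr^3/\mu^2,r^2\}$, we conclude that
\[
\mu^2\|x\|^2\le\|\mu H^{-1}g\|^2+\omega(\|g\|),\qquad
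2\mu\big(F(\that_n)-F(\ts)\big)\le\|\sqrt\mu H^{-1/2}g\|^2+\omega(\|g\|).
\]
The expectations of the first terms on the right are bounded by \eqref{eq:Mn}. As $\omega$ is nonnegative and nondecreasing, $\omega(r+r')\le\omega(2r)+\omega(2r')$. Hence
\[
\E\,\omega(\|g\|)\le\frac{24L_H}{\mu^2}\E\|S/T\|^3+4\E\|g+S/T\|^2 .
\]
The last term is bounded by \eqref{eq:linn}. Write $S=\sum_{i=1}^TX_i$, and let $\tau_i$ be independent random signs. Symmetrization, the bound $\E_\tau\|\sum_i\tau_iX_i\|^4\le3(\sum_i\|X_i\|^2)^2$, and Jensen's inequality give
\[
\E\|S\|^3\le C\,\E\Big(\sum_i\|X_i\|^2\Big)^{3/2}\le CT^{3/2}\widetilde\sigma_*^3 .
\]
Since $T\ge n/2$, both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

The notation in this proof is independent of that of the algorithm. Dividing $f$ by $\mu$ divides each of $\mu,L,\ell,\sigma,G,\eps$ by $\mu$ and leaves the claims unchanged. So we take $\mu=1$ and $\rho=\ell$.

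Let $m=0$ when proving \eqref{eq:lb-any}, and $m=\lceil\log_2(G/\eps)\rceil-1$ when proving \eqref{eq:lb-onl}. In both cases $2^m\eps<G$. Fix $0<\ell_0<\ell_1<\ell$, $r_0>\eps$ and $p_0>G^{-2}$ such that the radii $r_j:=2^jr_0$ satisfy $p_0\le r_m^{-2}$. Define
\[
a_0:=\sigma+\ell_0r_0,\qquad a_j:=\ell_0r_j/2\quad(1\le j\le m),\qquad V_j:=a_0^2+\dots+a_j^2 .
\]

\paragraph{Step 1: the instances.}
Put $r_{-1}:=0$. For $0\le j\le m$, choose a smooth function $\phi_j$ on $[0,\infty)$ whose derivative takes values in $[0,\ell_1]$ and has compact support in $(r_{j-1},r_j)$, and such that
\[
\phi_0(0)=\sigma,\qquad \phi_j(0)=0\quad(j\ge1),\qquad \phi_j(r_j)=a_j .
\]
This is possible because the required increase is $\ell_0(r_j-r_{j-1})$ and $\ell_0<\ell_1$. Fix $\tau\in(0,1)$ so small that $(1-\tau)r_0>\eps$ and each $\phi_j$ equals $a_j$ on $[(1-\tau)^2r_j,\infty)$.

Let $k:=\lfloor\sqrt d\rfloor$. A sample is $\xi=(Z_j,A_j)_{j=0}^m$, where $Z_j\sim\mathcal N(0,I_d/d)$, the matrix $A_j\in\R^{k\times d}$ has i.i.d.\ $\mathcal N(0,1/k)$ entries, and all components are independent. For $\ts\in\R^d$, set
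\begin{equation}\label{eq:hard}
f(\theta;\xi):=\frac12\|\theta-\ts\|^2+\sum_{j=0}^m\phi_j\big(\|A_j(\theta-\ts)\|\big)\ip{Z_j}{\theta-\ts}.
\end{equation}
Then $F(\theta)=\frac12\|\theta-\ts\|^2$, the gradients are unbiased, and $\zeta(\ts;\xi)=\sigma Z_0$.

\begin{lemma}[Regularity of the instances]\label{lem:hard}
For all sufficiently large $d$ and all $\ts$, the instance \eqref{eq:hard} satisfies Assumption~\ref{as:lip} with constant $\ell$. If $m=0$, the same holds with $L^4$ in place of $L^2$.
\end{lemma}
\noindent The proof is in \S\ref{sec:pf-hard}. Thus the instance belongs to $\mathcal P$ whenever $\|\ts\|\le G$. We draw $\ts\sim\mathcal N(0,I_d/(p_0d))$, independently of the samples. As $d\to\infty$, $\Prob(\|\ts\|\le G)\to1$.

\paragraph{Step 2: assigning levels to samples.}
Set $\pi_{m+1}:=p_0$. For $j=m,\dots,0$, let
\[
n_j:=\lfloor V_j(r_j^{-2}-\pi_{j+1})\rfloor,\qquad \pi_j:=\pi_{j+1}+n_j/V_j .
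\]
Inductively, $n_j\ge0$ and $r_j^{-2}-1/V_j<\pi_j\le r_j^{-2}$. Let $n:=\sum_jn_j$. Summation by parts gives $n=\sum_jV_j(\pi_j-\pi_{j+1})=\sum_ja_j^2(\pi_j-p_0)$. We have $a_0^2/V_0=1$, and $a_j^2/V_j\le\log(V_j/V_{j-1})$ for $j\ge1$. Therefore
\begin{equation}\label{eq:count}
n+1>\sum_{j=0}^ma_j^2(r_j^{-2}-p_0)-\log(V_m/V_0).
\end{equation}
Give level $m$ to the first $n_m$ samples, level $m-1$ to the next $n_{m-1}$, and so on. Write $j_t$ for the level of sample $t$. Then
\begin{equation}\label{eq:precision}
p_t:=p_0+\sum_{s=1}^t\frac1{V_{j_s}}\le r_{j_t}^{-2}\quad(1\le t\le n),\qquad p_n\le r_0^{-2}.
\end{equation}
None of these quantities depends on $d$. We will show that $n$ samples are not enough.

\paragraph{Step 3: a surrogate oracle.}
Fix an algorithm with $n$ samples and at most $Q$ queries, which is online if $m\ge1$. Write $\xi_t=(Z_{t,j},A_{t,j})_{j}$. The surrogate oracle answers with the gradient of the function obtained from $f(\cdot;\xi_t)$ by replacing $\phi_j$ with the constant $a_j$ for all $j\le j_t$. Its answer at $\theta$ is
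\[
\theta-Y_t+\sum_{j>j_t}\nabla_\theta\Big\{\phi_j\big(\|A_{t,j}(\theta-\ts)\|\big)\ip{Z_{t,j}}{\theta-\ts}\Big\},
\qquad Y_t:=\ts-\sum_{j\le j_t}a_jZ_{t,j}.
\]
As a function of $\theta$, this is determined by $Y_t$ and
\[
O_t:=\big(Z_{t,j},\,A_{t,j},\,\ip{Z_{t,j}}{\ts},\,A_{t,j}\ts\big)_{j>j_t}.
\]
Let $\cG_t$ be generated by the random seed of the algorithm and $(Y_s,O_s)_{s\le t}$.

The vectors $Y_s-\ts\sim\mathcal N(0,V_{j_s}I_d/d)$ are independent of one another and of $\ts$. So given $Y_1,\dots,Y_t$, the vector $\ts$ is Gaussian with covariance $I_d/(p_td)$. The seed and the pairs $(Z_{s,j},A_{s,j})$ with $j>j_s$ are independent of $(\ts,Y_1,\dots,Y_t)$. Given these pairs, the rest of $O_1,\dots,O_t$ consists of at most $nm(k+1)$ linear functionals of $\ts$. Hence, given $\cG_t$, the vector $\ts$ is Gaussian with covariance $\Pi_t/(p_td)$, where $\Pi_t$ is an orthogonal projection of rank at least $d':=d-nm(k+1)$.

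A noncentral chi-square variable stochastically dominates the central one with the same degrees of freedom. Let $X_{d'}$ be a central chi-square variable with $d'$ degrees of freedom. For every $\cG_t$-measurable point $\theta$,
\begin{equation}\label{eq:far}
\Prob\big(\|\theta-\ts\|\le(1-\tau)p_t^{-1/2}\big)\le\Prob\big(X_{d'}\le(1-\tau)^2d\big).
\end{equation}
The right side tends to zero as $d\to\infty$, since $d'/d\to1$.

\paragraph{Step 4: the two oracles agree on all queries.}
Run the algorithm with the surrogate oracle. For $i\le Q$, let $\theta_{t,i}$ be its $i$th query to sample $t$, or $0$ if there is no such query. If the algorithm is online, then $\theta_{t,i}$ is $\cG_t$-measurable. If it is not, then $m=0$, $j_t=0$, and $\theta_{t,i}$ is $\cG_n$-measurable. In either case, \eqref{eq:precision} and \eqref{eq:far} show that $\|\theta_{t,i}-\ts\|>(1-\tau)r_{j_t}$ with probability tending to one.

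For $j\le j_t$, the matrix $A_{t,j}$ is independent of $(\ts,\cG_n)$. For a fixed $x\ne0$, the variable $k\|A_{t,j}x\|^2/\|x\|^2$ is chi-square with $k$ degrees of freedom, and $k\to\infty$. Take a union bound over at most $nQ(m+1)$ triples $(t,i,j)$. With probability tending to one,
\[
\|A_{t,j}(\theta_{t,i}-\ts)\|>(1-\tau)^2r_{j_t}\ge(1-\tau)^2r_j\qquad\text{for all $t$, $i$ and $j\le j_t$}.
\]
On this event, each replaced factor equals $a_j$ in a neighborhood of each query. The true and surrogate answers then coincide. By induction over the queries, the two runs have the same output.

\paragraph{Step 5: conclusion.}
The surrogate output is $\cG_n$-measurable. By \eqref{eq:precision}, \eqref{eq:far} and Step 4, the true output $\that$ satisfies
\[
\liminf_{d\to\infty}\ \E\big[\|\that-\ts\|^2\,\mathbf 1\{\|\ts\|\le G\}\big]\ge(1-\tau)^2r_0^2>\eps^2 .
\]
Since $\nabla F(\that)=\that-\ts$, some instance in $\mathcal P$ has risk larger than $\eps^2$. An algorithm may ignore samples, so the same is true for fewer than $n$ samples. The sample complexity is therefore at least $n+1$, which exceeds the right side of \eqref{eq:count}.

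Now let $\ell_0\uparrow\ell$, $r_0\downarrow\eps$ and $p_0\downarrow G^{-2}$. The term $j=0$ in \eqref{eq:count} tends to $(\sigma/\eps+\rho)^2(1-\eps^2/G^2)$. For $m=0$ this proves \eqref{eq:lb-any}. For the other choice of $m$, use $\sum_{j=1}^m4^j\eps^2\le\frac43G^2$. The terms with $j\ge1$ tend to
\[
\frac{\rho^2}{4}\sum_{j=1}^m\Big(1-\frac{4^j\eps^2}{G^2}\Big)\ge\frac{\rho^2}{4}\Big(m-\frac43\Big)\ge\frac{\rho^2}{4}\log_2\frac{G}{8\eps},
\]
and the limit of $V_m/V_0$ is at most $1+\rho^2G^2/(3(\sigma+\rho\eps)^2)$. This proves \eqref{eq:lb-onl}. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}\label{sec:pf-clt}

Since $\Lambda=o(n)$, we have $T/n\to1$. By \eqref{eq:linn} and the central limit theorem for $S$, the vector $\sqrt n\,\nabla F(\that_n)$ converges in distribution to $\mathcal N(0,\Sigma^*)$. In particular, $\|\that_n-\ts\|=O_{\Prob}(n^{-1/2})$. Differentiability at $\ts$ then gives $\nabla F(\that_n)=H^*(\that_n-\ts)+o_{\Prob}(n^{-1/2})$. As $H^*\succeq\mu I$ is invertible, Slutsky's theorem completes the proof. \qed

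\section{Proofs of auxiliary lemmas}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:batches}}\label{sec:pf-batches}

Let $P_K:=\sum_{k=1}^K2^{\min\{k-1,K-k\}}$, so that $P_{2i}=2^{i+1}-2$ and $P_{2i+1}=3\cdot2^i-2$. Take the least $K$ with $NP_K\ge T$. Since $P_2=2$, we have $K\ge3$. Then
\[
2^{(K-1)/2}\le P_{K-1}<T/N\le P_K\le2^K .
\]
Also $T\ge KN$. For $K=3$ this is the hypothesis, and for $K\ge4$ it follows from $P_{K-1}\ge K$.

Start from $b_k=N2^{\min\{k-1,K-k\}}$. While the sum exceeds $T$, subtract one from a largest entry. That entry is at least $N+1\ge2$, because $T\ge KN$. So all entries stay at least $N$, and the two end entries never change. The reduced entry remains at least half of each neighbor, so the ratio bounds are preserved. \qed

\subsection{Proof of Lemma~\ref{lem:acsa}}\label{sec:pf-acsa}

Condition on the samples used before pass $j$. Write $\Psi,y^*,\eta,s$ for $\Psi_j,y_j^*,\eta_j,s_j$, and let $D:=\|p_0-y^*\|$. By \eqref{eq:params}, $\eta\le1/(4L)$ and $\eta\ell s^{3/2}\le1/4$. Put $a_t:=\eta t$ and $A_t:=\eta t(t+1)/2$. Then $A_t=A_{t-1}+a_t$, $\alpha_t=a_t/A_t$ and $a_t^2/A_t\le2\eta$. Consider the potential
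\[
\mathcal E_t:=A_t\big(\Psi(\bar p_t)-\Psi(y^*)\big)+\tfrac12\|p_t-y^*\|^2,\qquad \mathcal E_0=D^2/2 .
\]
Let $\E_t$ denote expectation over the sample of step $t$. The vector $h=h_j(m_t;\xi)$ has conditional mean $g:=\nabla\Psi(m_t)$ and conditional variance $\nu\le\ell^2\|m_t-p_0\|^2$. We have $p_t=p_{t-1}-a_th$ and $\bar p_t=m_t-\alpha_ta_th$. Since $\Psi$ is $2L$-smooth and $La_t^2/A_t\le\frac12$,
\begin{align*}
A_t\,\E_t\Psi(\bar p_t)&\le A_t\Psi(m_t)-a_t^2\|g\|^2+\tfrac12a_t^2(\|g\|^2+\nu),\\
\tfrac12\E_t\|p_t-y^*\|^2&=\tfrac12\|p_{t-1}-y^*\|^2-a_t\ip{g}{p_{t-1}-y^*}+\tfrac12a_t^2(\|g\|^2+\nu).
\end{align*}
Convexity and the identity $A_tm_t=A_{t-1}\bar p_{t-1}+a_tp_{t-1}$ give
\[
A_t\Psi(m_t)\le A_{t-1}\Psi(\bar p_{t-1})+a_t\Psi(y^*)+a_t\ip{g}{p_{t-1}-y^*}.
\]
Adding the three relations yields
\[
\E_t\mathcal E_t\le\mathcal E_{t-1}+a_t^2\ell^2\|m_t-p_0\|^2 .
\]

We show by induction that $\E\mathcal E_t\le D^2$ for $t\le s$. If this holds at all indices $i<t$, then $\nL{p_i-p_0}\le(1+\sqrt2)D$ for $i<t$. Each $m_i$ is a convex combination of $p_0,\dots,p_{i-1}$ with deterministic weights, so $\E\|m_i-p_0\|^2\le6D^2$ for $i\le t$. Thus
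\[
\E\mathcal E_t\le\tfrac12D^2+6\eta^2\ell^2s^3D^2\le D^2 .
\]
Finally, strong convexity gives $\E\|\bar p_s-y^*\|^2\le2D^2/(\mu_jA_s)\le4D^2/(\mu_j\eta s^2)=q^2D^2$. Taking expectations over the earlier samples proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}\label{sec:pf-hard}

Here $C'$ denotes constants that may depend on $m$ and $\phi_0,\dots,\phi_m$, but not on $d$ or on the points considered. Let $\psi_j(y):=\phi_j(\|y\|)$ for $y\in\R^k$. This function is smooth, because $\phi_j$ is constant near zero. Its gradient has norm $\phi_j'(\|y\|)$, and its Hessian has eigenvalues $\phi_j''(\|y\|)$ and $\phi_j'(\|y\|)/\|y\|$. Hence $\op{\nabla^2\psi_j(y)}\le C'\mathbf 1\{\|y\|\le r_m\}$.

Write $x=\theta-\ts$. The noise is
\[
\zeta(\theta;\xi)=\sum_{j}\big\{\psi_j(A_jx)Z_j+\ip{Z_j}{x}A_j^\top\nabla\psi_j(A_jx)\big\}.
\]
Its derivative in a unit direction $u$ is $U+\sum_j(U_j'+U_j'')$, where
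\begin{gather*}
U:=\sum_j\ip{\nabla\psi_j(A_jx)}{A_ju}Z_j,\\
U_j':=\ip{Z_j}{u}A_j^\top\nabla\psi_j(A_jx),\qquad
U_j'':=\ip{Z_j}{x}A_j^\top\nabla^2\psi_j(A_jx)A_ju .
\end{gather*}

The vectors $Z_j$ are independent and centered, with $\E\|Z_j\|^2=1$. The matrices $A_j$ all have the law of $A:=A_0$, and the functions $\phi_j'$ have disjoint supports. Therefore
\[
\E\|U\|^2\le\sum_j\E\big[\phi_j'(\|Ax\|)^2\|Au\|^2\big]\le\ell_1^2\,\E\|Au\|^2=\ell_1^2 .
\]
If $m=0$, then also $\E\|U\|^4\le\ell_1^4\,\E\|Au\|^4\,\E\|Z_0\|^4=\ell_1^4(1+2/k)(1+2/d)$.

For the other terms we use the standard Gaussian bounds $(\E\op A^{16})^{1/16}\le C\sqrt{d/k}$, valid for $k\le d$, and $\|Au\|_{L^{16}}\le C$. We also have $\|\ip{Z_j}{x}\|_{L^4}\le C\|x\|/\sqrt d$. By independence of $Z_j$ and $A_j$,
\[
\|U_j'\|_{L^4}\le C\ell_1/\sqrt k .
\]
If $x=0$, then $U_j''=0$. If $x\ne0$ and $k\ge16$, Markov's inequality and the inverse moments of the chi-square law give
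\[
\Prob(\|Ax\|\le r_m)\le\frac{r_m^8}{\|x\|^8}\cdot\frac{k^4}{(k-2)(k-4)(k-6)(k-8)}\le\frac{16\,r_m^8}{\|x\|^8}.
\]
H\"older's inequality, with $\frac1{16}+\frac1{16}+\frac18=\frac14$, then yields
\[
\|U_j''\|_{L^4}\le C'\,\frac{\|x\|}{\sqrt d}\sqrt{\frac dk}\;\Prob(\|Ax\|\le r_m)^{1/8}\le\frac{C'}{\sqrt k}.
\]

Thus the directional derivative of $\zeta$ has $L^2$ norm at most $\ell_1+C'/\sqrt k$, uniformly in $x$ and $u$. For $m=0$ the same bound holds in $L^4$. For large $d$ it is at most $\ell$. Integrating along the segment from $\theta'$ to $\theta$ and applying Minkowski's inequality proves the lemma. \qed

\end{document}
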